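\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ths}{\theta^\star}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Test}{\mathsf{Test}}
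\newcommand{\Twice}{\mathsf{Twice}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mixing Replaces Separation in Latent MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent Markov decision process (LMDP), each episode takes place in one of
$L$ unknown MDPs, and the learner is not told which. The number of episodes
needed to learn is exponential in $L$ in general. The usual remedy is to assume
that the MDPs are well separated. We show that no separation is needed when the
MDPs mix and their initial distributions are recurrent. The LMDP can then be
learned from polynomially many episodes once the horizon exceeds the mixing time
by a logarithmic factor. The guarantee is against all history-dependent
policies, and it extends to low-rank MDPs with arbitrarily large state spaces.
A lower bound shows that the horizon requirement is optimal up to a constant
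factor at inverse-polynomial accuracy. We also show that bounded diameter can
replace mixing, but only at a polynomially long horizon.
\end{abstract}

\section{Introduction}

A reinforcement learning agent often serves a population, such as the patients
of a clinic or the users of a platform. Each member responds to the agent in
their own way, and their type is not recorded. A \emph{latent MDP} (LMDP) models
this situation. At the start of an episode, a hidden context selects one of $L$
MDPs, and the agent acts in that MDP for $H$ steps. Good policies depend on the
whole history, since they must gather evidence about the context while
collecting reward.

Without assumptions, the sample complexity of this problem is exponential in
$L$. \citet{kwon21} proved a lower bound of this form, and \citet{kwon24} proved
an upper bound. Polynomial guarantees have mostly come from \emph{separation}:
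any two contexts must differ by a margin $\delta$, so that a long enough
trajectory identifies its context. Early work combines separation with an
ergodicity condition and a horizon that grows with the numbers $S$ and $A$ of
states and actions \citep{brunskill13,hallak15}. \citet{chen24} showed that if
the contexts are $\delta$-separated at \emph{every} state-action pair, then a
horizon of order $\delta^{-2}\log(LS/(\eps\delta))$ suffices to learn an
$\eps$-optimal policy, and that this is nearly necessary.

Separation is a demanding assumption. It fails as soon as two types are similar,
and its strong form fails if they agree at one state-action pair. It also
excludes problems in which the agent stays uncertain about the context for the
whole episode. This leads to the following question.
\begin{center}
\emph{Can a condition on each MDP alone, with no comparison between contexts,\\
make LMDPs learnable from polynomially many short episodes?}
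\end{center}

\paragraph{Our contributions.}
We show that the mixing condition of average-reward reinforcement learning does
this. Suppose that each MDP has mixing time $\tmix$ and transition rank at most
$d\le S$, and that its initial distribution is at most $\kappa$ times the
stationary distribution of some policy. If
\[
H\gtrsim \tmix\log(LdAH\kappa/\eps),
\]
then $\poly(L,d,A,H,\kappa,1/\eps)$ episodes, times the log covering number of
the model class, suffice to learn the trajectory distribution of every policy
(Theorem~\ref{thm:main}). The contexts may be arbitrarily close, their weights
may be arbitrarily small, and the mixture need not be identifiable. At this
horizon an episode may visit only a vanishing fraction of the states, so the
learner cannot simply estimate the current MDP within the episode.

The requirement on the horizon is nearly sharp. For
$H\approx\frac14\tmix\log_2(1/\eps)$, no algorithm has polynomial sample
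complexity (Theorem~\ref{thm:lower}). The mixing time thus takes over the role
that $\delta^{-2}$ has for separated LMDPs.

Finally, we consider MDPs that are only assumed to have bounded diameter.
Separation can again be dropped when the horizon is polynomially long
(Theorem~\ref{thm:diam-upper}). Here a polynomial horizon is also necessary,
even when the diameter is logarithmic (Theorem~\ref{thm:diam-lower}).

Our results concern sample complexity. The algorithm searches the model class
and is not computationally efficient. The degree of our polynomial is a large
absolute constant, which we have not tried to reduce.

\subsection{Related works}

\paragraph{Learning LMDPs.}
The closest work is \citet{chen24}, whose setting we adopt. Their assumption and
ours are incomparable, because separated MDPs need not mix. \citet{kausik23}
learn mixtures of MDPs from offline trajectories under mixing together with
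separation. Without separation, the published bounds for latent bandits
\citep{kwon22}, reward-mixing MDPs \citep{kwon23} and general LMDPs
\citep{kwon24} have exponents that grow with $L$. Polynomial bounds are known if
the context is announced after each episode \citep{kwon21}, or if a prescribed
set of tests reveals the latent state through a well-conditioned linear map
\citep{liu22,chen22}. Mixing provides neither.

\paragraph{Techniques.}
Two samples from the same mixture component give a positive semidefinite second
moment. This fact is central to learning mixtures from grouped observations
\citep{rabani14,vandermeulen19}, and our first stage applies it to two windows
of one episode. The error propagation in that stage follows the analysis of
observable operator models \citep{hsu12,liu22,chen22}. The use of a spanning set
of histories also appears in \citet{kakade23}, who assume conditional sampling.
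\citet{kwon24} cut trajectories at $O(L)$ checkpoints. We show that under mixing
three segments suffice. Our first lower bound is built on the combination lock
of \citet{kwon21}.

\section{Preliminaries}

\paragraph{Latent MDPs.}
Fix finite sets $\cS$ and $\cA$ of sizes $S$ and $A$. An MDP $M$ consists of a
time-homogeneous kernel $\TT_M(\cdot|s,a)$ and an initial distribution $\nu_M$.
An LMDP $\theta$ consists of MDPs $M_{\theta,1},\dots,M_{\theta,L}$ and a
probability vector $\rho_\theta$ on $[L]$. In each episode a hidden index
$l\sim\rho_\theta$ is drawn. The learner acts in $M_{\theta,l}$ and observes
$\tau=(s_1,a_1,\dots,s_H,a_H)$. Rewards are known, and the total reward of each
trajectory lies in $[0,1]$.

\paragraph{Policies.}
Policies may be randomized and history-dependent. Let
$\cT_h=(\cS\times\cA)^h$, with $\cT_0=\{\emptyset\}$. For $\tau\in\cT_h$, write
$\pi(\tau)=\prod_{i\le h}\pi(a_i|s_1,a_1,\dots,s_i)$. A convex combination of
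such functions is again the function of a policy. The law of an episode is
$\PP_\theta^\pi(\tau)=\pi(\tau)P_\theta(\tau)$, where
\[
P_\theta=\sum_l\rho_{\theta,l}P_{M_{\theta,l}},\qquad
P_M(\tau)=\nu_M(s_1)\prod_{h<H}\TT_M(s_{h+1}|s_h,a_h).
\]
For a function $f$ of trajectories, set
\[
\|f\|_\pi=\sum_\tau\pi(\tau)|f(\tau)|,\qquad \|f\|=\max_\pi\|f\|_\pi .
\]
Thus $\|P_\theta-P_{\theta'}\|_\pi=2\TV(\PP^\pi_\theta,\PP^\pi_{\theta'})$.
Inequalities between functions are pointwise.

\subsection{Mixing and recurrence}

A \emph{stationary} policy is a map from $\cS$ to distributions on $\cA$.

\begin{definition}[Mixing]
An MDP is $\tmix$-mixing if, under each stationary policy, the laws of the state
after $\tmix$ steps from any two starting states have total variation distance
at most $1/2$.
\end{definition}

\begin{definition}[Recurrent start]
A mixing MDP $M$ has a $\kappa$-recurrent start if $\nu_M$ is at most $\kappa$
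times the stationary distribution of some stationary policy. This policy may
depend on $M$ and need not be known.
\end{definition}

For example, suppose $\TT_M(\cdot|s,a)\ge\alpha\nu_M$ for all $(s,a)$. Then we
can take $\tmix=\lceil1/\alpha\rceil$ and $\kappa=1/\alpha$. If instead all
transition probabilities are at least $\alpha/S$, we can take
$\tmix=\lceil1/\alpha\rceil$ and $\kappa=S/\alpha$ for any $\nu_M$.

\subsection{Model-based function approximation}

The learner is given a class $\Theta$ containing the true model $\ths$. By an
\emph{MDP of $\Theta$} we mean any $M_{\theta,l}$ with $\theta\in\Theta$. We
assume throughout that the transition matrix of each such MDP has rank at most
$d$. This always holds with $d=S$. Let $N_\Theta(r)$ be the size of the smallest
$r$-cover of $\Theta$ in the distance $\frac12\|P_\theta-P_{\theta'}\|$.
Rounding the parameters gives, for any class,
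\begin{equation}\label{eq:cover}
\log N_\Theta(r)=O\big(LS^2A\log(2LSH/r)\big).
\end{equation}
We state our conditions for all MDPs of $\Theta$. If they hold for $\ths$ with
known constants, the learner can first discard the models that violate them.

\paragraph{Learning goal.}
For $\eps\in(0,1)$, we seek $\hat\theta\in\Theta$ with
$\|P_{\hat\theta}-P_{\ths}\|\le\eps$. Such a model predicts the value of every
policy within $\eps/2$. Its optimal policy is therefore $\eps$-optimal for
$\ths$, for every reward function. Our lower bounds hold for the easier task of
finding an $\eps$-optimal policy for one known reward function.

\section{Intractability of mixing LMDPs with horizon below threshold}
\label{sec:lower}

Mixing does not help unless the episode is long enough for it to act. The next
theorem shows that the required number of mixing times grows with the accuracy.

\begin{theorem}\label{thm:lower}
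Let $t,A\ge2$ and $n\ge1$ be integers, and suppose that
\[
2n+3\le H\le t\log_4\frac1{2(n+1)\eps}.
\]
There is a class of LMDPs with $L=n+1$ and $S=H+1$ whose MDPs are $t$-mixing
with $t$-recurrent starts, and on which finding an $\eps$-optimal policy with
probability $3/4$ takes at least $\frac3{16}A^n-1$ episodes.
\end{theorem}

Fix $t$ and $n$, let $\eps\to0$, and take $A=\lceil1/\eps\rceil$ and
$H=\lfloor\frac t4\log_2(1/\eps)\rfloor$. The theorem applies and gives the
bound $\Omega(\eps^{-n})$, while every parameter of the problem is $O(1/\eps)$.
Since $n$ is arbitrary, no polynomial sample complexity is possible at this
horizon.

\paragraph{Proof idea.}
We put the lock of \citet{kwon21} at the end of a long corridor, and send the
agent back to the entrance with probability $1/t$ at each step. The agent can
reach the lock with probability $e^{-O(H/t)}$, but never twice in one episode.
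The details are in Appendix~\ref{app:lower}, which also shows that a recurrence
condition is needed however long the horizon is.

\section{Learning mixing LMDPs with horizon above threshold}\label{sec:upper}

We now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that
every MDP of $\Theta$ is $\tmix$-mixing and has a $\kappa$-recurrent start. Put
$U=2LdAH\kappa/\eps$. If
\[
H\ge C\,\tmix\log U,
\]
then an algorithm using at most $U^C\log(2N_\Theta(U^{-C})/p)$ episodes returns
$\hat\theta$ with $\|P_{\hat\theta}-P_{\ths}\|\le\eps$, with probability at
least $1-p$.
\end{theorem}

Together with \eqref{eq:cover}, this gives the tabular guarantee.

\begin{corollary}
LMDPs whose MDPs are $\tmix$-mixing with $\kappa$-recurrent starts can be
learned from $\poly(L,S,A,H,\kappa,1/\eps)\log(2/p)$ episodes whenever
$H\ge C\tmix\log(2LSAH\kappa/\eps)$.
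\end{corollary}

When the other parameters are polynomial in $1/\eps$,
Theorems~\ref{thm:lower} and~\ref{thm:main} locate the horizon threshold at
$\Theta(\tmix\log(1/\eps))$. We do not know whether $L$, $d$ and $A$ must appear
in the logarithm when $\eps$ is constant.

\subsection{A weaker sufficient condition}

The proof uses only two consequences of mixing. A \emph{procedure} is a policy
together with a stopping rule determined by the history observed since the
procedure began.

\begin{definition}[Replayability]\label{def:replay}
Let $B,\Gamma\ge1$. The class $\Theta$ is $(B,\Gamma,\zeta)$-replayable if there
is a known procedure $\mathsf F$, taking at most $B$ actions, such that every
MDP $M$ of $\Theta$ satisfies the following.

(a) \emph{Forgetting.} The laws of the final state of $\mathsf F$ from any two
starting states are within $\zeta$ in total variation. We write $\mu_M$ for the
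law of the final state when the start is drawn from $\nu_M$.

(b) \emph{Shortcuts.} For $X\subseteq\cS$, let $r_M(X)$ be the largest
probability of being in $X$ after $t$ actions started from $\mu_M$, over all
policies and all $0\le t\le B$. Then
\[
\PP_M^\pi(s_h\in X)\le\Gamma\,r_M(X)+\zeta
\qquad\text{for all }\pi,\ X\text{ and }h\le H.
\]
\end{definition}

The shortcuts may depend on $M$, and the learner does not know them.

\begin{proposition}\label{prop:mixing}
Suppose that the MDPs of $\Theta$ are $\tmix$-mixing with $\kappa$-recurrent
starts. For each $\zeta\in(0,1)$, the class is
$(B,\max\{2\kappa,5B\},\zeta)$-replayable with
$B=160\,\tmix\lceil\log_2(2\kappa/\zeta)\rceil$. The procedure $\mathsf F$ takes
$B$ uniformly random actions.
\end{proposition}

\begin{theorem}\label{thm:replay}
Let $Z=\lceil10^4LdAH\Gamma/\eps\rceil$. Suppose that $\Theta$ is
$(B,\Gamma,Z^{-40})$-replayable and $H\ge30B$. With probability at least $1-p$,
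Algorithm~1 returns $\hat\theta$ with $\|P_{\hat\theta}-P_{\ths}\|\le\eps$. It
uses $O\big(Z^{89}\log(2N_\Theta(Z^{-41})/p)\big)$ episodes.
\end{theorem}

\subsection{Algorithm}

The algorithm maintains a set $\cV\subseteq\Theta$ of surviving models. Its only
statistical operation is $\Test(\pi)$, which runs $\pi$ repeatedly and removes
models that disagree with the data. With high probability it keeps $\ths$ and
removes every $\theta$ with $\|P_\theta-P_{\ths}\|_\pi>Z^{-40}$
(Lemma~\ref{lem:test}). Two kinds of policies are tested.

\paragraph{Repeated windows.}
Set $\ell=\lceil(H-1)/3\rceil$ and $W=B+\ell+1$. For $G:\cT_h\to\RR$, define
\[
G[M]=\sum_{\tau\in\cT_h}G(\tau)\,\mu_M(s_1)\prod_{i<h}\TT_M(s_{i+1}|s_i,a_i),
\qquad
Q_\theta(G)=\Big(\sum_l\rho_{\theta,l}\,G[M_{\theta,l}]^2\Big)^{1/2}.
\]
The map $Q_\theta$ is a seminorm. We call $G$ a \emph{probe} if $|G|\le\sigma$
for some policy $\sigma$. In that case $G=\sigma c$ with $|c|\le1$, and $G[M]$
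is the mean of $c$ when $\sigma$ is run in $M$ from $\mu_M$.

The policy $\Twice(\psi)$ runs $\mathsf F$, then $\psi$ for $W+1$ steps, then
$\mathsf F$ again, and then $\psi$ again for $W+1$ steps. Each part ignores the
earlier history, and a fixed action fills the remaining steps. This fits in one
episode, because $H\ge30B$ implies $2B+2(W+1)\le H$.

For a list $\Psi$ of policies, $\psi_\Psi$ is the following mixture. Draw
$\sigma\in\Psi$ and $h\in\{0,\dots,W\}$ uniformly, follow $\sigma$ for $h$
steps, and then act uniformly.

\paragraph{Blind policies.}
Fix steps $1=t_1<t_2<t_3<t_4=H$ with $2\le t_{j+1}-t_j\le\ell$. Write a
trajectory as $\tau=(y,z)$, where $y$ lists the state-action pairs at these four
steps and $z$ lists the other pairs in order. A policy is \emph{blind} if it
acts uniformly at the four steps and never uses $y$. Equivalently, it has the
form $\pi_\sigma(y,z)=A^{-4}\sigma(z)$ for a policy $\sigma$ on $\cT_{H-4}$.

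\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Elimination with repeated windows}
\begin{enumerate}
\item Set $\cV=\Theta$, and let $\Psi$ contain only the uniform policy. Call
$\Test(\Twice(\psi_\Psi))$.
\item \emph{First stage.} While there are $\theta,\theta'\in\cV$, a policy
$\sigma$, and $G:\cT_W\to\RR$ with $|G|\le\sigma$ and
$|Q_\theta(G)-Q_{\theta'}(G)|>Z^{-15}$: append $\sigma$ to $\Psi$ and call
$\Test(\Twice(\psi_\Psi))$.
\item \emph{Second stage.} While there are $\theta,\theta'\in\cV$ and a blind
policy $\pi$ with $\|P_\theta-P_{\theta'}\|_\pi>Z^{-6}$: call $\Test(\pi)$.
\item Return any $\hat\theta\in\cV$. (Abort if $\cV$ becomes empty or $Z^8$
tests have been made.)
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Proof idea.}
Suppose that a statistic has mean zero in every true context. In a competing
model it could have positive mean in some contexts and negative mean in others,
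and one run would not expose this. Such cancellation is what hides the key of
the combination lock. The product of two runs measures the average
\emph{squared} mean, where nothing can cancel. So the linear relations satisfied
by the true contexts pass to each context of each surviving model.

This argument reaches only windows that fit twice into an episode. It also
starts them from $\mu_M$, whereas a segment of a real trajectory starts wherever
the policy has led. Shortcuts let us pass from windows to segments. We obtain
that each surviving model is close to a signed mixture of the \emph{true} MDPs
in which the context may switch twice, with state-dependent coefficients. These
mixtures have a polynomial number of features, and the second stage learns them.
No step requires the contexts to be distinguishable. The proofs are in
Appendix~\ref{app:upper}.

\section{Horizon threshold for communicating LMDPs}\label{sec:diam}

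An MDP has \emph{diameter} at most $D$ if, for any two states, some policy leads
from the first to the second in expected time at most $D$. We take $D$ to be a
positive integer. If the horizon is long enough to find a fixed state within an
episode, then bounded diameter is the only assumption needed.

\begin{theorem}\label{thm:diam-upper}
There is an absolute constant $C$ such that LMDPs whose MDPs have diameter at
most $D$ can be learned from $\poly(L,S,A,H,1/\eps)\log(2/p)$ episodes whenever
$H\ge CD^2S^2A\log(2LSAH/\eps)$.
\end{theorem}

In contrast with Theorem~\ref{thm:main}, a horizon polynomial in $D$ and in the
logarithms of the other parameters is not enough.

\begin{theorem}\label{thm:diam-lower}
Let $k\ge1$ and $a\ge2$ be integers with $8k^2\log_2^2a\le H\le\sqrt a$. There
is a class of LMDPs with $L\le(4H)^k$, $S\le4H+1$ and $A=2a$ whose MDPs have
diameter $O(k\log a)$, and on which finding a $\frac14$-optimal policy with
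probability $3/4$ takes at least $\frac3{32}a^{k/2}-1$ episodes.
\end{theorem}

Given a degree $q$, take $k=4q$ and $a=(4H)^{k+3}$. Then $LSAH\le a^2/(2H)$, so
for large $H$ the lower bound exceeds $(LSAH)^q$. These instances have
$H=(LSA)^{\Omega(1/q)}$ and $D=O(q^2\log H)$. In them, every context has a short
route to every state, but the route is as hard to find as the optimal policy.
Both theorems are proved in Appendix~\ref{app:diam}.

\appendix

\section{Technical tools}

\subsection{Linear algebra}

A compact set spanning a space of dimension $n$ has a \emph{barycentric
spanner}: $n$ of its elements such that every element is a linear combination of
them with coefficients in $[-1,1]$ \citep{awerbuch08}.

Write $M^\star_m$, $\TT_m$ and $\rho^\star_m$ for the MDPs, kernels and weights
of $\ths$. A spanner of the rows of $\TT_m$ gives probability vectors $b_{m,i}$
and functions $\phi_{m,i}$ with
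\begin{equation}\label{eq:factor}
\TT_m(\cdot|s,a)=\sum_{i=1}^d\phi_{m,i}(s,a)\,b_{m,i},\qquad|\phi_{m,i}|\le1 .
\end{equation}

\begin{lemma}\label{lem:auerbach}
Vectors $u_1,\dots,u_k$ in a normed space of dimension at most $d$ satisfy
$\sum_i\|u_i\|\le d\max_{\pm}\|\sum_i\pm u_i\|$.
\end{lemma}

\begin{proof}
By Auerbach's lemma there is a basis of unit vectors whose coordinate
functionals $e_j^*$ have norm one. Then $\|u_i\|\le\sum_j|e_j^*(u_i)|$. For each
$j$, suitable signs give
$\sum_i|e_j^*(u_i)|=e_j^*(\sum_i\pm u_i)\le\|\sum_i\pm u_i\|$.
\end{proof}

The next lemma is the usual elliptical potential argument. Given $\lambda>0$ and
$v_1,\dots,v_k\in[-1,1]^n$, let $\Sigma=\lambda^2I+\sum_iv_iv_i^\top$. Say that
$v$ is \emph{$\lambda$-covered} by these vectors if $v^\top\Sigma^{-1}v\le1$.
Define the linear functions $\alpha_i(v)=v_i^\top\Sigma^{-1}v$.

\begin{lemma}\label{lem:ridge}
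(a) If $v$ is $\lambda$-covered, then $|\alpha_i(v)|\le1$ for all $i$ and
$\|v-\sum_i\alpha_i(v)v_i\|_2\le\lambda$.

(b) Let $Z\ge10^4$ be an integer, $\lambda\ge Z^{-65}$, and $n\le Z^c$ with
$c\in\{1,6\}$. If no $v_i$ is $\lambda$-covered by its predecessors, then
$k<Z^{c+1}$.
\end{lemma}

\begin{proof}
Part (a) follows from the identities
\[
v^\top\Sigma^{-1}v=\sum_i\alpha_i(v)^2+\lambda^2\|\Sigma^{-1}v\|_2^2,
\qquad v-\sum_i\alpha_i(v)v_i=\lambda^2\Sigma^{-1}v .
\]
In (b), each vector at least doubles the determinant of $\Sigma$. Bounding the
determinant by the trace gives $2^k\le(1+k/\lambda^2)^n$. For a prefix of length
$Z^{c+1}$ this would imply $Z\le138\log_2Z$, which is false.
\end{proof}

\subsection{Testing a policy}

We use the minimum distance method of \citet{yatracos85}.

\begin{lemma}\label{lem:test}
Let $\gamma,p'\in(0,1)$. Using $O(\gamma^{-2}\log(2N_\Theta(\gamma/16)/p'))$
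episodes of a policy $\pi$, one can select a subset of $\Theta$ that, with
probability $1-p'$, contains $\ths$ and contains only models with
$\|P_\theta-P_{\ths}\|_\pi\le\gamma$.
\end{lemma}

\begin{proof}
For each pair $u,u'$ in a $\gamma/16$-cover, form the event
$\{\tau:\PP_u^\pi(\tau)>\PP_{u'}^\pi(\tau)\}$. Keep the models that match the
empirical frequency of each such event within $\gamma/8$. By Hoeffding's
inequality, $\ths$ is kept with probability $1-p'$. Suppose it is, and let
$\theta$ be any kept model. Using the event of the cover points closest to
$\theta$ and $\ths$, we get
$\TV(\PP_\theta^\pi,\PP_{\ths}^\pi)\le4\cdot\gamma/16+2\cdot\gamma/8=\gamma/2$.
\end{proof}

\subsection{A lower bound criterion}

\begin{lemma}\label{lem:alarm}
Let $\Theta$ be finite, let $P_0$ be a reference model, and let
$\cE_\theta\subseteq\cT_H$ for each $\theta\in\Theta$. Assume that:
\begin{itemize}
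\item[(i)] outside $\cE_\theta$ we have $P_\theta=P_0$, and trajectories of
positive probability earn no reward;
\item[(ii)] for each policy $\pi$, the average of $\PP_0^\pi(\cE_\theta)$ over
$\theta$ is at most $b$;
\item[(iii)] each $\theta$ has optimal value at least $v\ge2\eps$.
\end{itemize}
Then finding an $\eps$-optimal policy with probability $3/4$ takes at least
$3v/(8b)-1$ episodes.
\end{lemma}

\begin{proof}
Suppose the learner uses $K$ episodes, and run its output for one more. Draw
$\theta$ uniformly. By (i), the probability that none of the $K+1$ trajectories
lies in $\cE_\theta$ is the same under $P_\theta$ and $P_0$. Under $P_0$ the
learner's policies are independent of $\theta$, so this probability is at least
$1-(K+1)b$. The expected reward of the last episode is therefore at most
$(K+1)b$. For a successful learner it is at least $\frac34\cdot\frac v2$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

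\paragraph{The lock.}
We recall the construction of \citet{kwon21}. Its states are
$u_1,\dots,u_{n+1}$ and two absorbing states, $\mathsf{goal}$ and
$\mathsf{dead}$. A key $\theta\in\cA^n$ defines equally likely contexts
$0,\dots,n$. At $u_i$ with $i\le n$, each context either advances to $u_{i+1}$
or moves to $\mathsf{dead}$. On action $a$:
\begin{itemize}
\item a context $m>i$ advances;
\item context $i$ advances if and only if $a\ne\theta_i$;
\item a context $m<i$ advances if and only if $a=\theta_i$.
\end{itemize}
From $u_{n+1}$, context $0$ moves to $\mathsf{goal}$ and the others move to
$\mathsf{dead}$.

Fix any action sequence. By induction, the contexts that reach $u_i$ are
$i,\dots,n$ and exactly one of $0,\dots,i-1$. For $i\le n$, exactly one of them
fails at $u_i$. The context that reaches $u_{n+1}$ is $0$ if and only if the
actions spell $\theta$. Consider the reference MDP that fails at $u_i$ with
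probability $1/(n+2-i)$, for $i\le n+1$. One pass through the lock has the same
law as in this MDP, except for the transition out of $u_{n+1}$ after the correct
key.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $r=H-n-2$. Add a corridor $c_1\to\dots\to c_r\to u_1$, on which actions have
no effect, and start at $c_1$. Modify every transition so that it goes to $c_1$
with probability $1/t$ and is unchanged otherwise. Do the same in the reference
MDP. The reward is $1$ if $s_H=\mathsf{goal}$ and $0$ otherwise.

There are $H+1$ states. Two copies of the chain can be coupled at their first
return to $c_1$, so each MDP is $t$-mixing. Every stationary distribution gives
mass $1/t$ to $c_1$, so the start is $t$-recurrent.

A second visit to $u_1$ cannot occur before step $2r+2>H$, and $u_{n+1}$ cannot
be reached before step $H-1$. Let $\cE_\theta$ be the event that
$s_{H-1}=u_{n+1}$ and the actions in the lock spell $\theta$. Condition (i) of
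Lemma~\ref{lem:alarm} holds by the description of the lock. Playing the key
earns
\[
v=\frac{(1-1/t)^{H-1}}{n+1}\ge\frac{4^{-H/t}}{n+1}\ge2\eps .
\]
In the reference MDP, $s_{H-1}=u_{n+1}$ has probability $v/(1-1/t)\le2v$, and a
trajectory spells only one key. So (ii) holds with $b=2vA^{-n}$, and the lemma
gives the bound. \qed

\paragraph{Recurrence is needed.}
Use the lock without the corridor or the returns. Let $\mathsf{goal}$ lead to
$\mathsf{dead}$, and give reward $1$ for visiting $\mathsf{goal}$. Each MDP is
absorbed within $n+2$ steps, so it is $(n+2)$-mixing. For $\eps=1/(2n+2)$, the
same argument gives a lower bound of order $A^n$ at every horizon $H\ge n+2$.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In Appendices~\ref{app:first}--\ref{app:second} we assume the hypotheses of
Theorem~\ref{thm:replay} and write $\gamma=Z^{-40}$. Each call to $\Test$
intersects $\cV$ with the set from Lemma~\ref{lem:test}, with accuracy $\gamma$
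and $p'=p/Z^8$. This gives the stated number of episodes. We work on the event,
of probability at least $1-p$, that all calls succeed. In particular
$\ths\in\cV$ at all times.

\subsection{The first stage}\label{app:first}

\begin{lemma}\label{lem:twice}
Suppose that $\theta$ survives $\Test(\Twice(\psi))$. If $G:\cT_{W+1}\to\RR$
satisfies $|G|\le\Lambda\psi$, then
$|Q_\theta(G)-Q_{\ths}(G)|\le\Lambda\sqrt{5\gamma}$.
\end{lemma}

\begin{proof}
By homogeneity, assume $G=\psi c$ with $|c|\le1$. In an MDP $M$, the first
window starts from $\mu_M$. Given the first window, the second starts from a law
within $\gamma$ of $\mu_M$, by forgetting. Hence, in any model $\theta$, the
product of the values of $c$ on the two windows has mean within $2\gamma$ of
$Q_\theta(G)^2$. The test ensures that these means differ by at most $\gamma$
between $\theta$ and $\ths$. Thus $|Q_\theta(G)^2-Q_{\ths}(G)^2|\le5\gamma$.
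Finally, $|x-x'|\le|x^2-x'^2|^{1/2}$ for $x,x'\ge0$.
\end{proof}

\begin{proposition}\label{prop:first}
The first stage has at most $WZ^2$ rounds.
\end{proposition}

\begin{proof}
For an MDP $M$, define vectors in $\RR^\cS$ by
\[
p_M(\emptyset)=\mu_M,\qquad p_M(\tau,s,a)=p_M(\tau)(s)\,\TT_M(\cdot|s,a).
\]
For $F:\cT_h\to\RR$, put $p_M(F)=\sum_\tau F(\tau)p_M(\tau)$. The entries of
$p_M(F)$ sum to $F[M]$. When $h\ge1$, this vector lies in the row space of
$\TT_M$. Write $p_m$ for $p_{M^\star_m}$. For $h\ge1$, define
$v(F)\in\RR^{Ld}$ by
\[
v(F)_{m,i}=\sum_{\tau,s,a}F(\tau,s,a)\,p_m(\tau)(s)\,\phi_{m,i}(s,a).
\]
By \eqref{eq:factor}, $p_m(F)=\sum_iv(F)_{m,i}b_{m,i}$. If $F$ is a probe, then
$v(F)\in[-1,1]^{Ld}$.

For the analysis, keep a list of probes $F_{h,1},F_{h,2},\dots$ on $\cT_h$ for
each $h\in[W]$. These lists start empty. Let $\lambda=Z^{-17}$. We claim that if
a round selects $\sigma$, then for some $h\in[W]$ there is $F:\cT_h\to\RR$ with
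$|F|\le\sigma$ such that $v(F)$ is not $\lambda$-covered by the vectors
$v(F_{h,i})$. We append one such $F$ to its list in each round. By
Lemma~\ref{lem:ridge}(b), each list has fewer than $Z^2$ entries, so the claim
implies the proposition.

Consider a first round in which the claim fails. Let $\Psi$ and $\cV$ denote
their values at the start of this round, and put
$\bar\sigma=\sum_{\sigma'\in\Psi}\sigma'$. Then $|\Psi|\le HZ^2$. Let $J_0$ be
the identity, and for $h\in[W]$ define the linear map
\[
J_hF=\sum_i\alpha_i(v(F))\,F_{h,i},
\]
using the coefficients of Lemma~\ref{lem:ridge} for the $h$-th list. The
recorded probes are bounded by distinct entries of $\Psi$. Therefore, for all
$0\le h\le W$ and $F:\cT_h\to\RR$ with $|F|\le\sigma$,
\begin{equation}\label{eq:J}
|J_hF|\le\bar\sigma,\qquad
|p_m(F-J_hF)|\le\lambda\sum_{i=1}^db_{m,i}\quad\text{for all }m .
\end{equation}
Set $\Lambda=2A(W+1)|\Psi|$ and $\omega=2Ad\lambda+\Lambda\sqrt{5\gamma}$. Since
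$\sqrt5\Lambda\le Z^4$, we have $\omega\le2Z^{-16}$. Fix $\theta\in\cV$ and one
of its MDPs $M$, of weight $\rho>0$.

\emph{Step 1: one-step relations hold in $M$.}
Let $0\le h<W$ and $F:\cT_{h+1}\to\RR$. Write $F_{s,a}(\tau)=F(\tau,s,a)$, and
define
\[
\hat F(\tau,s,a)=(J_hF_{s,a})(\tau),\qquad RF=\hat F-J_{h+1}F .
\]
Both are linear in $F$. Suppose $|F|\le\sigma$, so that also
$|F_{s,a}|\le\sigma$. For each true context $m$,
\[
p_m(F-\hat F)=\sum_{s,a}p_m(F_{s,a}-J_hF_{s,a})(s)\,\TT_m(\cdot|s,a).
\]
By \eqref{eq:J}, this vector has $\ell_1$ norm at most $Ad\lambda$, and
$\|p_m(F-J_{h+1}F)\|_1\le d\lambda$. Hence $\|p_m(RF)\|_1\le2Ad\lambda$.

Let $g:\cS\to[-1,1]$ be the sign of $p_M(RF)$. Define $G'$ on $\cT_{W+1}$ by
\[
G'(\tau,s,a,s',\dots)=A^{-(W-h)}\,(RF)(\tau,s,a)\,g(s'),\qquad\tau\in\cT_h .
\]
Then $G'[M']=\ip{p_{M'}(RF)}{g}$ for every MDP $M'$, so
$Q_{\ths}(G')\le2Ad\lambda$. By \eqref{eq:J},
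$|(RF)(\tau,s,a)|\le2\bar\sigma(\tau)$. On every extension of $\tau$ to
$\cT_{W+1}$, the policy $\psi_\Psi$ is at least
$A^{-(W+1-h)}\bar\sigma(\tau)/((W+1)|\Psi|)$. Thus $|G'|\le\Lambda\psi_\Psi$,
and Lemma~\ref{lem:twice} gives
\begin{equation}\label{eq:relation}
\sqrt\rho\,\|p_M(RF)\|_1\le Q_\theta(G')\le\omega
\qquad\text{whenever }|F|\le\sigma .
\end{equation}

\emph{Step 2: the errors add.}
Let $1_\tau$ be the indicator of $\tau$, and set
\[
E_h=\sum_{\tau\in\cT_h}\sigma(\tau)\,\|p_M(1_\tau-J_h1_\tau)\|_1 .
\]
Then $E_0=0$. For $\tau'=(\tau,s,a)\in\cT_{h+1}$, the definitions give
\[
p_M(1_{\tau'}-J_{h+1}1_{\tau'})
=p_M(1_\tau-J_h1_\tau)(s)\,\TT_M(\cdot|s,a)+p_M(R1_{\tau'}).
\]
Take norms and sum with the weights $\sigma(\tau')$. The first term contributes
$E_h$. The vectors $\sigma(\tau')p_M(R1_{\tau'})$ lie in a space of dimension at
most $d$, and each signed sum of them equals $p_M(RF)$ for some $|F|\le\sigma$.
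By Lemma~\ref{lem:auerbach} and \eqref{eq:relation}, the second term contributes
at most $d\omega/\sqrt\rho$. Hence $\sqrt\rho\,E_W\le Wd\omega$.

\emph{Step 3: the survivors agree on $\sigma$.}
Let $G:\cT_W\to\RR$ satisfy $|G|\le\sigma$. We have $|(G-J_WG)[M]|\le E_W$.
Applying Step~2 to each context shows that $Q_\theta(G-J_WG)\le\sqrt L\,Wd\omega$
for every $\theta\in\cV$, including $\ths$. The function
$(\tau,s,a)\mapsto(J_WG)(\tau)/A$ is bounded in absolute value by
$\Lambda\psi_\Psi$, and it has the same mean as $J_WG$ in every MDP. So
Lemma~\ref{lem:twice} gives $|Q_\theta(J_WG)-Q_{\ths}(J_WG)|\le\omega$.
Altogether,
\[
|Q_\theta(G)-Q_{\ths}(G)|\le(2\sqrt L\,Wd+1)\,\omega\le\tfrac12Z^{-15}
\qquad\text{for all }\theta\in\cV .
\]
The round could not have selected $\sigma$. This proves the claim.
\end{proof}

\subsection{Structure of the surviving models}\label{app:structure}

We first show that, on windows, each surviving context is close to a linear
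combination of the true contexts. The coefficients do not depend on the policy.

\begin{lemma}\label{lem:span}
Let $\theta$ survive the first stage, and let $M$ be one of its MDPs, of weight
$\rho>0$. There are reals $C_1,\dots,C_L$ with $\sum_m|C_m|\le\rho^{-1/2}$ such
that every probe $G$ on $\cT_W$ satisfies
\[
\Big|G[M]-\sum_mC_m\,G[M^\star_m]\Big|\le Z^{-15}\rho^{-1/2}.
\]
\end{lemma}

\begin{proof}
The stopping condition gives $\sqrt\rho\,G[M]\le Q_{\ths}(G)+Z^{-15}$ for all
probes. Equivalently,
\[
\max_G\ \min_{\|o\|_2\le1}
\Big(\sqrt\rho\,G[M]-\sum_mo_m\sqrt{\rho^\star_m}\,G[M^\star_m]\Big)\le Z^{-15}.
\]
The probes form a compact, convex and symmetric set, and the expression is
affine in each of $G$ and $o$. By the minimax theorem, a single $o$ works for
all $G$. Take $C_m=o_m\sqrt{\rho^\star_m/\rho}$. Symmetry gives the absolute
value, and Cauchy--Schwarz bounds $\sum_m|C_m|$.
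\end{proof}

Next we pass to whole episodes. Split $z=(z_1,z_2,z_3)$, where $z_j$ lists the
pairs strictly between steps $t_j$ and $t_{j+1}$. For $m\in[L]$ and
$i,i'\in[d]$, define
\[
X^j_{m,i,i'}(z_j)=b_{m,i}(s_{t_j+1})
\prod_{h=t_j+1}^{t_{j+1}-2}\TT_m(s_{h+1}|s_h,a_h)\;
\phi_{m,i'}(s_{t_{j+1}-1},a_{t_{j+1}-1}).
\]
Let $X(z)=X^1(z_1)\otimes X^2(z_2)\otimes X^3(z_3)\in\RR^n$, where $n=(Ld^2)^3$.
These features depend only on $\ths$. Since each $b_{m,i}$ is a probability
vector and $|\phi_{m,i'}|\le1$, each coordinate $X_k$ satisfies
\begin{equation}\label{eq:Xbound}
\sum_z\sigma(z)|X_k(z)|\le1\qquad\text{for every policy }\sigma .
\end{equation}

\begin{proposition}\label{prop:structure}
For each $\theta$ that survives the first stage, there are vectors
$w_\theta(y)\in\RR^n$ such that $f_\theta(y,z)=\ip{w_\theta(y)}{X(z)}$ satisfies
\[
\|P_\theta-f_\theta\|\le Z^{-14},\qquad\sum_y\|w_\theta(y)\|_1\le Z^{51}.
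\]
\end{proposition}

\begin{proof}
Write $\eta=Z^{-15}$. Fix an MDP $M$ of $\theta$ of weight $\rho>0$, and take
the coefficients $C_m$ from Lemma~\ref{lem:span}.

\emph{Step 1: one distribution covers all policies.}
Consider the state laws obtained in $M$ by running a policy from $\mu_M$ for a
fixed number $t\le B$ of actions. They form a compact set whose span has
dimension at most $d+1$. Take a barycentric spanner, and let $q$ be the average
of its elements. Then $r_M(Y)\le(d+1)q(Y)$ for all $Y\subseteq\cS$. Integrating
the shortcut inequality over the level sets of $g:\cS\to[0,1]$ gives
\begin{equation}\label{eq:q}
\EE_M^\pi[g(s_h)]\le\Gamma(d+1)\sum_sq(s)g(s)+\gamma
\qquad\text{for all }\pi\text{ and }h .
\end{equation}
The law $q$ is produced by choosing one of the spanner's (policy, duration)
pairs uniformly and running it. Let $q_m$ be the state law produced by the same
experiment in $M^\star_m$, started from $\mu_{M^\star_m}$.

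\emph{Step 2: approximating a segment.}
A segment from a state $s$ is a sequence $u=(a,s',a',s'',\dots)$ of at most
$\ell$ transitions. Let $\TT_M(u|s)$ be the product of their probabilities. For
segments of a fixed length we again write $\|\cdot\|$ for the largest
policy-weighted $\ell_1$ norm. When $q(s)>0$, define
\[
c_m(s)=C_m\frac{q_m(s)}{q(s)},\qquad
e(s)=\max_{\text{length}\le\ell}
\Big\|\TT_M(\cdot|s)-\sum_mc_m(s)\TT_m(\cdot|s)\Big\| .
\]
Form a probe as follows. Run the experiment of Step~1. If it ends at $s$ with
$q(s)>0$, use the length, policy and signs that attain $e(s)$. Otherwise let the
statistic be zero. Pad with uniform actions. This is an average of probes on
$\cT_W$, because $W=B+\ell+1$. Lemma~\ref{lem:span} now gives the first of the
two bounds
\[
\sum_{s:q(s)>0}q(s)e(s)\le\eta\rho^{-1/2},\qquad
\sum_{s:q(s)>0}q(s)\sum_m|c_m(s)|\le\rho^{-1/2}.
\]
The second follows from $\sum_m|C_m|\le\rho^{-1/2}$.

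Call $s$ \emph{good} if $q(s)>0$, $e(s)\le1$ and $\sum_m|c_m(s)|\le1/\eta$. Let
$\tilde c_m(s)=c_m(s)$ and $\bar e(s)=e(s)$ at good states. At all other states
let $\tilde c_m(s)=0$ and $\bar e(s)=1$. Put
$\tilde\TT(\cdot|s)=\sum_m\tilde c_m(s)\TT_m(\cdot|s)$. For every state and
every length up to $\ell$,
\[
\|\TT_M(\cdot|s)-\tilde\TT(\cdot|s)\|\le\bar e(s)\le1,\qquad
\|\tilde\TT(\cdot|s)\|\le2 .
\]
On the support of $q$ we have $\bar e\le e+\eta\sum_m|c_m|$. Hence
$\sum_sq(s)\bar e(s)\le2\eta\rho^{-1/2}$.

\emph{Step 3: joining the segments.}
Write $P_M=\nu_MT_1T_2T_3$, where $T_j$ is the factor $\TT_M(u_j|s_{t_j})$ of
the segment $u_j$ from step $t_j$ to step $t_{j+1}$. Define $\tilde T_j$ in the
same way from $\tilde\TT$, and let $f_M=\nu_M\tilde T_1\tilde T_2\tilde T_3$.
Then
\[
P_M-f_M=\nu_M\big[(T_1-\tilde T_1)\tilde T_2\tilde T_3
+T_1(T_2-\tilde T_2)\tilde T_3+T_1T_2(T_3-\tilde T_3)\big].
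\]
Fix any policy $\pi$, and sum each term backwards in time. Given the past, $\pi$
is a policy on the current segment. So each factor $\tilde T$ after the
difference costs at most $2$, and the difference in segment $j$ costs at most
$\bar e(s_{t_j})$. The earlier factors give the law of $s_{t_j}$ in $M$. By
\eqref{eq:q},
\[
\|P_M-f_M\|\le7\big(2\Gamma(d+1)\eta\rho^{-1/2}+\gamma\big).
\]
Let $f_\theta=\sum_l\rho_{\theta,l}f_{M_{\theta,l}}$, omitting zero weights.
Since $\sum_l\sqrt{\rho_{\theta,l}}\le\sqrt L$,
\[
\|P_\theta-f_\theta\|\le14\Gamma(d+1)\sqrt L\,\eta+7\gamma\le Z^{-14}.
\]

\emph{Step 4: factorization.}
Apply \eqref{eq:factor} to the first and last transition of each segment. This
gives $f_M(y,z)=\ip{w_M(y)}{X(z)}$, where the coordinate of $w_M(y)$ indexed by
$(m_j,i_j,i'_j)_{j\le3}$ is
\[
\nu_M(s_1)\prod_{j=1}^3\tilde c_{m_j}(s_{t_j})\,
\phi_{m_j,i_j}(s_{t_j},a_{t_j})\,b_{m_j,i'_j}(s_{t_{j+1}}).
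\]
Sum the absolute values, starting from the last segment. Each segment
contributes a factor of at most $d^2/\eta$, and the four actions contribute
$A^4$. So $\sum_y\|w_M(y)\|_1\le A^4(d^2/\eta)^3\le Z^{51}$. Take
$w_\theta=\sum_l\rho_{\theta,l}w_{M_{\theta,l}}$.
\end{proof}

\subsection{The second stage and proof of Theorem~\ref{thm:replay}}
\label{app:second}

Write $\xi=Z^{-14}$. For a policy $\sigma$ on $\cT_{H-4}$, let
\[
\cX_\sigma=\Big\{\sum_zF(z)X(z):\ |F|\le\sigma\Big\}.
\]
By \eqref{eq:Xbound}, $\cX_\sigma\subseteq[-1,1]^n$. For a survivor $\theta$ of
the first stage, put $w=w_\theta-w_{\ths}$ and $f=f_\theta-f_{\ths}$. Then
$\|P_\theta-P_{\ths}-f\|\le2\xi$ and $\sum_y\|w(y)\|_1\le2Z^{51}$. For a blind
policy $\pi_\sigma$,
\begin{equation}\label{eq:blind}
\|f\|_{\pi_\sigma}=A^{-4}\sum_y\max_{x\in\cX_\sigma}|\ip{w(y)}{x}| .
\end{equation}

\paragraph{The number of rounds.}
Let $\lambda=Z^{-65}$. We claim that if a round selects $\pi_\sigma$, then some
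$x\in\cX_\sigma$ is not $\lambda$-covered by the vectors recorded in the earlier
rounds of this stage. We record one such vector per round. As $n\le Z^6$,
Lemma~\ref{lem:ridge}(b) then limits the stage to fewer than $Z^7$ rounds.

Consider a first round in which the claim fails. Let $x_i\in\cX_{\sigma_i}$ be
the recorded vectors, and let $\theta\in\cV$. Each $\pi_{\sigma_i}$ has been
tested, so $\|f\|_{\pi_{\sigma_i}}\le\gamma+2\xi\le3\xi$. By
Lemma~\ref{lem:ridge}(a), every $x\in\cX_\sigma$ satisfies
\[
|\ip{w(y)}{x}|\le\sum_i|\ip{w(y)}{x_i}|+\lambda\|w(y)\|_1 .
\]
Summing over $y$ and using \eqref{eq:blind}, we obtain
\[
\|P_\theta-P_{\ths}\|_{\pi_\sigma}\le2\xi+3Z^7\xi+2\lambda Z^{51}
\le\tfrac12Z^{-6}.
\]
This holds for all $\theta\in\cV$, which contradicts the selection of
$\pi_\sigma$. The claim follows. Together with Proposition~\ref{prop:first}, it
shows that the algorithm does not abort.

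\paragraph{Accuracy for all policies.}
Let $\theta$ survive both stages. Then $\|f\|_\pi\le Z^{-6}+2\xi$ for every
blind $\pi$. Choose a barycentric spanner $x_1,\dots,x_k$ of the compact set
$\bigcup_\sigma\cX_\sigma$, with $k\le n$ and $x_i\in\cX_{\sigma_i}$.

Now let $\pi$ be any policy. For fixed $y$, the product of its action
probabilities at the steps other than $t_1,\dots,t_4$ is a policy $\sigma_y$ on
$z$, and $\pi(y,z)\le\sigma_y(z)$. Therefore
\[
\|f\|_\pi\le\sum_y\max_{x\in\cX_{\sigma_y}}|\ip{w(y)}{x}|
\le\sum_{i=1}^k\sum_y|\ip{w(y)}{x_i}|
\le A^4\sum_{i=1}^k\|f\|_{\pi_{\sigma_i}}.
\]
Since $nA^4\le(LdA)^6\le10^{-24}\eps Z^6$, we conclude that
\[
\|P_\theta-P_{\ths}\|\le2\xi+nA^4(Z^{-6}+2\xi)\le\eps .
\]
This proves Theorem~\ref{thm:replay}. \qed

\subsection{Proof of Proposition~\ref{prop:mixing}}

Put $j=\lceil\log_2(2\kappa/\zeta)\rceil$, $B_0=40\tmix$ and $B_1=jB_0$, so that
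$B=4B_1$. Under a stationary policy, the laws after $i$ steps from any two
starts are within $2^{-\lfloor i/\tmix\rfloor}$. This gives forgetting.

For shortcuts, fix $M$, $\pi$, $h$ and $X$, and let $u=\PP_M^\pi(s_h\in X)$. We
may assume $u>\zeta$, and hence $2^{-j}<u/(2\kappa)$.

\emph{Case 1: $h\le B_1$.}
From $\mu_M$, run the stationary policy in the definition of a recurrent start
for $j\tmix$ steps. Then run $\pi$ for $h-1$ steps. This takes at most $B$
actions and ends in $X$ with probability at least
$u/\kappa-2^{-j}\ge u/(2\kappa)$.

\emph{Case 2: $h>B_1$.}
Let $Y$ be the set of states from which some policy visits $X$ within $B_1$
actions with probability at least $u/2$. Consider the $B_1$ steps ending at step
$h$. By stopping at the first of them that is outside $Y$, we see that the event
that such a step exists and $s_h\in X$ has probability at most $u/2$. So all
$B_1$ states lie in $Y$ with probability at least $u/2>2^{-j}$. Split these
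steps into $j$ blocks of length $B_0$. It follows that, from some state $x$,
some policy stays in $Y$ for $B_0$ consecutive steps with probability more than
$1/2$.

Consider the discounted problem with reward $1_Y$ and discount
$\beta=1-1/B_0$. It has a stationary optimal policy. Its optimal value function
$V$ satisfies
\[
V(x)\ge\tfrac12(1-e^{-1})B_0\ge0.3B_0,\qquad
|V(x)-V(x')|\le\sum_{i\ge0}2^{-\lfloor i/\tmix\rfloor}=0.05B_0
\]
for all $x'$. So this policy earns at least $0.25B_0$ from $\mu_M$. The times
$i\ge3B_0$ contribute at most $e^{-3}B_0\le0.05B_0$. Since
$\sum_i\beta^i=B_0$, there is a time $i<3B_0$ at which the policy is in $Y$ with
probability at least $1/5$. Continuing from there, we can visit $X$ within $B_1$
further actions with total probability at least $u/10$. One of these $B_1+1$
times gives $r_M(X)\ge u/(10(B_1+1))\ge u/(5B)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

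Take $\Gamma=2\kappa H$ and define $Z$ as in Theorem~\ref{thm:replay}, so that
$Z=U^{O(1)}$. Apply Proposition~\ref{prop:mixing} with $\zeta=Z^{-40}$. It gives
$B=O(\tmix\log U)$. For a large enough constant $C$ we have $H\ge30B$, and then
$\max\{2\kappa,5B\}\le\Gamma$. Theorem~\ref{thm:replay} applies. \qed

\section{Proofs for Section~\ref{sec:diam}}\label{app:diam}

\subsection{Proof of Theorem~\ref{thm:diam-upper}}

We use Theorem~2 of \citet{jaksch10}. In an unknown MDP with $S$ states, $A$
actions, diameter $D$ and rewards in $[0,1]$, their algorithm UCRL2 has regret
at most $34DS\sqrt{AT\log(T/\zeta)}$ after $T>1$ steps, from any initial state,
with probability $1-\zeta$. Regret is measured against $T$ times the optimal
average reward.

Fix a state $s_0$. Add an action that loops at $s_0$ with reward $1$ and copies
the first action at every other state. Let all other rewards be zero. The
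diameter does not increase, and the optimal average reward is $1$. Let
$\mathsf F$ run UCRL2 in this MDP until it reaches $s_0$ or has taken $B$
actions. This can be done in the original MDP. A run that never reaches $s_0$
has regret $B$. So for some $B=O(D^2S^2A\log(2DSA/\zeta))$ with $B\ge2D$, the
procedure ends at $s_0$ with probability at least $1-\zeta$ from every start.
This proves forgetting.

By Markov's inequality, any nonempty set can be visited within $2D$ actions with
probability at least $1/2$. So shortcuts exist with $\Gamma=4D+2$. Apply
Theorem~\ref{thm:replay} with $d=S$ and $\zeta=Z^{-40}$, and use
\eqref{eq:cover}. \qed

\subsection{Proof of Theorem~\ref{thm:diam-lower}}

\paragraph{Construction.}
Let $n=\lceil k\log_2a\rceil$, and let $H'\le2H$ be the least multiple of $n$
that is at least $H$. Divide a cyclic clock $\mathbb Z_{H'}$ into consecutive
blocks of length $n$, starting at $0$. The states are $(i,\mathsf{on})$ and
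$(i,\mathsf{off})$ for $i\in\mathbb Z_{H'}$, together with a state
$\mathsf{hub}$. The start is $(0,\mathsf{on})$. Actions are pairs
$(x,g)\in[a]\times\{0,1\}$. Each step spent at $\mathsf{hub}$ earns $1/H$.

Each context carries a string $c\in\{0,1\}^{H'}$, and the bits of a random
context are uniform and $k$-wise independent. To achieve this, let the contexts
be the polynomials of degree less than $k$ over a field of size
$2^r\in[H',2H')$, with equal weights. Let $c$ list one bit of the value at each
of $H'$ distinct points. Thus $L\le(4H)^k$.

A model is indexed by a key $\theta\in[a]^{H'}$. At $(i,\mathsf{on})$, an action
$(x,g)$ with $x\ne\theta_i$ \emph{succeeds} with probability $1/2$. The action
$(\theta_i,g)$ succeeds if and only if $g=c_i$. At $(i,\mathsf{off})$, every
action fails. If $i$ is not last in its block, success leads to
$(i+1,\mathsf{on})$ and failure to $(i+1,\mathsf{off})$. If $i$ is last, success
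leads to $\mathsf{hub}$ and failure to $(i+1,\mathsf{on})$. At $\mathsf{hub}$
there is an action leading to each state, which is possible because $A\ge S$.
The remaining actions stay at $\mathsf{hub}$.

\paragraph{Diameter and optimal value.}
A policy that knows $\theta$ and $c$ reaches $\mathsf{hub}$ within $2n$ steps
from any state. So each MDP has diameter at most $2n+1$.

A policy that knows only $\theta$ can play $x=\theta_i$ and choose $g$ by a
majority vote of the contexts consistent with the history. Each failure at an
$\mathsf{on}$ state at least halves this set and wastes at most one block. The
policy therefore reaches $\mathsf{hub}$ within
\[
n(\log_2L+1)\le4k^2\log_2^2a\le H/2
\]
actions, and it can stay there. The optimal value is at least $1/2$.

\paragraph{Indistinguishability.}
In the reference model, let every action at an $\mathsf{on}$ state succeed with
probability $1/2$. Let $\cE_\theta$ be the event that the trajectory visits
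$\mathsf{hub}$ or plays $x=\theta_i$ at more than $k$ states $(i,\mathsf{on})$.
A trajectory that avoids $\mathsf{hub}$ has distinct clock values. Outside
$\cE_\theta$ it therefore queries at most $k$ distinct bits of $c$, each once.
By $k$-wise independence, its probability is the same as in the reference model.
It also earns no reward.

In the reference model, $\mathsf{hub}$ is visited with probability at most
$H2^{-n}$. A fixed trajectory avoiding $\mathsf{hub}$ matches a uniform key in
more than $k$ places with probability at most $(H/a)^{k+1}$. As $H\le\sqrt a$,
each of these bounds is at most $a^{-k/2}$. Lemma~\ref{lem:alarm} with $v=1/2$
and $b=2a^{-k/2}$ completes the proof. \qed

\end{document}
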